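\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ren}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Critical Dwell Times and R\'enyi Orders\\ for Langevin Dynamics with Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Langevin dynamics whose target is replaced every $\Delta$ units of time. All targets satisfy a log-Sobolev inequality with constant $C$, and consecutive targets are close in R\'enyi divergence of order $\alpha$. We show that long-run tracking is governed by $q_*=\alpha(1-e^{-2\Delta/C})$. The error stays uniformly small in every order $1\le q<q_*$, and it can diverge in every order above $q_*$. If $q_*<1$, the target can be lost altogether: there are two smooth targets on $\R^2$, as close as desired, such that alternating between them makes both the diffusion and Langevin Monte Carlo transient. The critical dwell time is exactly $\frac C2\log\frac{\alpha}{\alpha-1}$, and it is infinite when closeness is measured in Kullback--Leibler divergence. If the gradients have a prescribed Lipschitz constant $L$, it becomes $\frac C2\log\min\{\frac{\alpha}{\alpha-1},LC\}+O(C)$. We also identify the corresponding threshold for continuously moving targets.
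\end{abstract}

\tableofcontents

\section{Introduction}

To sample from a density $\pi\propto e^{-V}$ on $\R^d$, one can simulate the Langevin diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. Its Euler discretization is Langevin Monte Carlo (LMC). A log-Sobolev inequality (LSI) with constant $C$ ensures that the diffusion relaxes to $\pi$ on the time scale $C$, whether or not $V$ is convex.

In annealing and in online inference, the potential changes during the run. Given targets $\pi_n\propto e^{-V_n}$ and a \emph{dwell time} $\Delta>0$, consider
\begin{equation}\label{eq:sde}
dX_t=-\nabla V_n(X_t)\,dt+\sqrt2\,dB_t,\qquad t\in[n\Delta,(n+1)\Delta),\quad n\ge0.
\end{equation}
The corresponding LMC scheme takes $m$ Euler steps of size $h=\Delta/m$ on each interval. In both cases $\mu_n$ denotes the law of $X_{n\Delta}$, which we compare with the current target $\pi_n$.

Xin, Zhan and Zhang \cite[Theorem~3.5]{XZZ} proved that if the targets have LSI constant $C\ge1$ and $\Delta\le2C\log2$, then
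\begin{equation}\label{eq:xzz}
\Ren_2(\mu_{n+1}\|\pi_{n+1})\le e^{-\Delta/(12C)}\Ren_2(\mu_n\|\pi_n)+\Ren_{24C/\Delta}(\pi_n\|\pi_{n+1}),
\end{equation}
where $\Ren_q$ is the R\'enyi divergence. The error in \eqref{eq:xzz} is measured in order $2$, but each switch is measured in an order that blows up as the updates become frequent. Is this a feature of the proof or of the dynamics? More precisely:
\begin{quote}
\emph{In which R\'enyi order must consecutive targets be close for the process to follow them indefinitely, even in total variation?}
\end{quote}
One might expect any order to suffice for total variation, since every target mixes quickly and a small switch moves little mass. We show that this is false. Suppose that $\Ren_\alpha(\pi_n\|\pi_{n+1})\le\eta$ for all $n$, and set
\begin{equation}\label{eq:qstar}
\theta=e^{-2\Delta/C},\qquad q_*=\alpha(1-\theta).
\end{equation}
Then switches of arbitrarily small size $\eta$ can drive $\TV(\mu_n,\pi_n)$ from $0$ to $1$ if and only if $q_*<1$.

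The following heuristic explains the threshold. Consider a particle far in the tail, at potential level $\ell$. During one stage, the LSI guarantees only that its level falls to $\theta\ell$. A switch that is negligible in $\Ren_\alpha$ may then multiply the level by almost $\alpha/(\alpha-1)$. The product of the two factors exceeds one exactly when $q_*<1$. The main work is to construct potentials that attain both factors along a single stable trajectory.

\paragraph{Contributions.}
\begin{itemize}
\item We determine the R\'enyi orders in which tracking is guaranteed. Theorem~\ref{thm:track} gives a contractive recursion for $1\le q<q_*$, and Theorem~\ref{thm:order} shows that the error can grow exponentially for $q>q_*$. In particular, the critical order for the last term of \eqref{eq:xzz} is $2/(1-e^{-2\Delta/C})$.
\item For $q_*<1$, we construct two arbitrarily close smooth targets whose alternation is transient (Theorem~\ref{thm:loss}). Tracking is lost after a number of switches polynomial in $1/\eta$. This cannot happen at $q_*=1$. The threshold for LMC with small steps is the same.
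\item For a prescribed condition number $LC$, we locate the critical dwell time up to an additive $O(C)$ (Theorem~\ref{thm:kappa}).
\item In continuous time, \cite[Theorem~3.1]{XZZ} needs an exponential moment of $|\partial_tV_t|$ with exponent above $C/2$. For every smaller exponent, a rigidly rotating target can expel the process (Theorem~\ref{thm:rotate}).
\end{itemize}

\paragraph{Related work.}
R\'enyi convergence of LMC to a fixed target was established in \cite{VW,CELSZ}. Hypercontractivity and the weak triangle inequality were combined by Kook and Vempala \cite{KV} for log-concave annealing, and in \cite{XZZ} for Langevin dynamics with moving targets. The recursion in Theorem~\ref{thm:track} is their argument with the exponents optimized. Our main contribution is the converse. We know of no earlier result showing that a particular R\'enyi order is necessary for Langevin tracking.

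Chehab et al.\ \cite{CKSV} showed that geometric tempering can be slow, and that its intermediate targets can have poor functional inequalities. In our examples, all targets have the same LSI constant. Habring and Zach \cite{HZ} proved forward-KL bounds under uniform dissipativity, which prevents escape to infinity. Our examples show that uniform smoothness and a uniform LSI do not prevent it.

The term dwell time comes from the theory of switched systems, where stability is obtained by balancing the decay of Lyapunov functions against their jumps \cite{HM,Lib}. Our first construction is inspired by the classical unstable alternation of two stable linear spirals with crossed elliptical orbits \cite{Lib}. Those systems are not gradient flows, and the effect is impossible for stable linear gradient flows, which all decrease $|x|$. We reproduce it with a nonconvex potential and with an arbitrarily small loss in the LSI constant. For the latter we use a theorem of Chewi and Stromme \cite{CS}. The rotating example acts as a travelling-wave pump, a mechanism familiar from Brownian ratchets \cite{Rei}.

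\section{Preliminaries}

All potentials are $C^2$ with Lipschitz gradient. We write $p'=p/(p-1)$, with $1'=\infty$. Balls $B(x,r)$ are closed, and total variation takes values in $[0,1]$. Note that
\[
q_*\ge1\iff\alpha'\theta\le1\iff\Delta\ge\tfrac C2\log\alpha'.
\]

\paragraph{R\'enyi divergence.}
For $q>1$, put $\Ren_q(\mu\|\nu)=q'\log\|d\mu/d\nu\|_{L^q(\nu)}$, and put $\Ren_1=\KL$. This quantity is nondecreasing in $q$. We use three further standard facts \cite{vEH,Mir}.

\begin{lemma}\label{lem:renyi}
Let $\nu,\pi$ be positive probability densities, and let $q,r,\alpha\in(1,\infty)$.
\begin{enumerate}
\item If $q'=r'\alpha'$, then $\Ren_q(\mu\|\pi)\le\alpha'\Ren_r(\mu\|\nu)+\Ren_\alpha(\nu\|\pi)$.
\item If $\Ren_\alpha(\nu\|\pi)<\infty$ and $\hat\pi\propto\nu^\alpha\pi^{1-\alpha}$, then
\[
\KL(\mu\|\pi)+\frac{\KL(\mu\|\hat\pi)}{\alpha-1}=\alpha'\KL(\mu\|\nu)+\Ren_\alpha(\nu\|\pi).
\]
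\item For every event $A$ with $\pi(A)>0$, $\Ren_q(\mu\|\pi)\ge q'\log\mu(A)-\log\pi(A)$.
\end{enumerate}
\end{lemma}
Parts (i) and (iii) are instances of H\"older's inequality. Part (ii) follows by integrating the corresponding identity between log-densities against $\mu$.

\paragraph{Log-Sobolev inequality.}
We say that $\pi$ satisfies $\mathrm{LSI}(C)$ if $\operatorname{Ent}_\pi(f^2)\le2C\,\E_\pi|\nabla f|^2$ for all smooth $f$. Let $P_t$ be the Langevin semigroup of $\pi$. Entropy decay, Gross's hypercontractivity theorem and the Otto--Villani theorem \cite{BGL} then give
\begin{gather}
\KL(\mu P_t\|\pi)\le e^{-2t/C}\KL(\mu\|\pi),\label{eq:decay}\\
\frac{\Ren_r(\mu P_t\|\pi)}{r'}\le\frac{\Ren_p(\mu\|\pi)}{p'}\qquad\text{if }p'-1=e^{2t/C}(r'-1),\label{eq:hyper}\\
W_2^2(\mu,\pi)\le2C\,\KL(\mu\|\pi).\label{eq:T2}
\end{gather}
Replacing $X_t$ by $\sqrt c\,X_{t/c}$ multiplies $C$ and all times by $c$, and divides the Lipschitz constant of the gradient by $c$. We may therefore assign any value to $C$, keeping $\Delta/C$ and $LC$ fixed.

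\paragraph{Polyak--\L ojasiewicz inequality.}
A function $f$ with $\inf f=0$ satisfies $\mathrm{PL}(C)$ if $2f\le C|\nabla f|^2$. Let $C_{\rm PL}(f)$ be the least such constant.

\begin{theorem}[{\cite[Theorem~1]{CS}}]\label{thm:CS}
Let $f\in C^2(\R^d)$ have a unique global minimizer. Assume that $C_{\rm PL}(f)<\infty$ and that $\operatorname{tr}\nabla^2f\le c(1+|\nabla f|^2)$ for some $c$. If $C_t$ is the optimal LSI constant of the density proportional to $e^{-f/t}$, then $C_t/t\to C_{\rm PL}(f)$ as $t\downarrow0$.
\end{theorem}

\paragraph{Change of drift.}
Let $X^u$ be the diffusion with an additional deterministic drift $u(t)$ on a bounded time interval, and put $I=\frac14\int|u|^2dt$. For any set of paths $A$,
\begin{equation}\label{eq:CM}
\Prob(X^u\in A)\ge\tfrac12\quad\Longrightarrow\quad\Prob(X\in A)\ge\tfrac14e^{-I-\sqrt{8I}}.
\end{equation}
Indeed, the Cameron--Martin formula gives $\Prob(X\in A)=\E[\mathbf 1_A(X^u)e^{-I-Z}]$ with $Z\sim N(0,2I)$, and $\Prob(Z>\sqrt{8I})\le1/4$.

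\section{Main Results}

We call a sequence of targets \emph{$(C,\alpha,\eta)$-admissible} if every $\pi_n$ satisfies $\mathrm{LSI}(C)$ and $\Ren_\alpha(\pi_n\|\pi_{n+1})\le\eta$. Here $1\le\alpha<\infty$. Statements concern the diffusion \eqref{eq:sde} unless LMC is mentioned. We begin with the positive result.

\begin{theorem}[Tracking]\label{thm:track}
Let the targets be $(C,\alpha,\eta)$-admissible, with $q_*\ge1$.
\begin{enumerate}
\item For $1\le q\le q_*$,
\[
\Ren_q(\mu_{n+1}\|\pi_{n+1})\le\Bigl(1+\frac{q_*-q}{\alpha\theta q}\Bigr)^{-1}\Ren_q(\mu_n\|\pi_n)+\Ren_\alpha(\pi_n\|\pi_{n+1}).
\]
In particular, if $q<q_*$ and $\mu_0=\pi_0$, then
\[
\sup_n\Ren_q(\mu_n\|\pi_n)\le\Bigl(1+\frac{\alpha\theta q}{q_*-q}\Bigr)\eta.
\]
\item If $\mu_0=\pi_0$, then $\frac1N\sum_{n=1}^N\TV(\mu_n,\pi_n)\le\sqrt{2\alpha\eta}$ for all $N$. This includes the critical case $q_*=1$.
\end{enumerate}
\end{theorem}

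\begin{proof}
Write $\eta_n=\Ren_\alpha(\pi_n\|\pi_{n+1})$, and first let $q>1$. Since $q<\alpha$, we can define $r,p\in(1,\infty)$ by $r'=q'/\alpha'$ and $p'=1+(r'-1)/\theta$. Lemma~\ref{lem:renyi}(i) and \eqref{eq:hyper} give
\[
\Ren_q(\mu_{n+1}\|\pi_{n+1})\le\alpha'\Ren_r(\mu_{n+1}\|\pi_n)+\eta_n\le\frac{q'}{p'}\Ren_p(\mu_n\|\pi_n)+\eta_n.
\]
Moreover,
\[
\frac{p'}{q'}=\frac1\theta\Bigl(\frac1{\alpha'}-\frac{1-\theta}{q'}\Bigr)=1+\frac{q_*-q}{\alpha\theta q}\ge1.
\]
Thus $p\le q$, and monotonicity in the order gives the recursion.

For $q=1$, let $\hat\pi_n\propto\pi_n^\alpha\pi_{n+1}^{1-\alpha}$. Lemma~\ref{lem:renyi}(ii) and \eqref{eq:decay} yield
\begin{equation}\label{eq:klrec}
\KL(\mu_{n+1}\|\pi_{n+1})+\frac{\KL(\mu_{n+1}\|\hat\pi_n)}{\alpha-1}\le\alpha'\theta\,\KL(\mu_n\|\pi_n)+\eta_n.
\end{equation}
The factor in (i) equals $\alpha'\theta$ at $q=1$, so the recursion holds in this case too. Iterating it proves (i).

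For (ii), sum \eqref{eq:klrec} and use $\alpha'\theta\le1$ to get $\sum_{n<N}\KL(\mu_{n+1}\|\hat\pi_n)\le(\alpha-1)N\eta$. By Pinsker's inequality, the average of $\TV(\mu_{n+1},\hat\pi_n)$ is at most $\sqrt{\alpha\eta/2}$. Lemma~\ref{lem:renyi}(ii) with $\mu=\nu=\pi_n$ also gives
\[
\KL(\pi_n\|\pi_{n+1})+\frac{\KL(\pi_n\|\hat\pi_n)}{\alpha-1}\le\eta.
\]
Pinsker's inequality and Cauchy--Schwarz turn this into $\TV(\hat\pi_n,\pi_n)+\TV(\pi_n,\pi_{n+1})\le\sqrt{\alpha\eta/2}$. The triangle inequality completes the proof.
\end{proof}

LMC admits the same KL contraction factor in the limit of small steps. The proof is in Appendix~\ref{app:lmc}.

\begin{proposition}\label{prop:lmc}
Let the targets be $(C,\alpha,\eta)$-admissible with $\alpha>1$, and let their gradients be $L$-Lipschitz with $LC\ge1$. If $0<\delta\le1/2$ and $h\le\delta/(CL^2)$, then LMC satisfies
\[
\KL(\mu_{n+1}\|\pi_{n+1})\le\alpha'e^{-(2-3\delta)\Delta/C}\KL(\mu_n\|\pi_n)+\frac{\alpha'dL^2h\Delta}{3\delta}+\eta.
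\]
\end{proposition}

The next two theorems show that Theorem~\ref{thm:track} has the right range. An \emph{alternating} sequence is one with $\pi_{n+2}=\pi_n$. For such a sequence, admissibility bounds the divergence between the two targets in both directions.

\begin{theorem}[Loss of the target]\label{thm:loss}
Suppose that $q_*<1$. There are $L,c<\infty$, depending only on $(C,\alpha,\Delta)$, with the following property. For every sufficiently small $\eta>0$, there is an alternating $(C,\alpha,\eta)$-admissible sequence on $\R^2$, with $C^\infty$ potentials and $L$-Lipschitz gradients, such that for every initial law
\[
|X_{n\Delta}|\to\infty\quad\text{almost surely},\qquad\TV(\mu_n,\pi_n)\to1,
\]
and, for all $N\ge1$,
\begin{equation}\label{eq:poly}
\frac1N\sum_{n=1}^N\TV(\mu_n,\pi_n)\ge1-\eta-\frac{\eta^{-c}}N.
\end{equation}
The same holds for LMC with $h=\Delta/m$ for every $m\ge m_0(C,\alpha,\Delta)$, with $c$ depending also on $m$.
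\end{theorem}

For $\alpha=1$, the hypothesis holds for every $\Delta$. Thus no dwell time depending only on $C$ protects against switches that are small in KL divergence. Adding up the errors of the switches gives $\TV(\mu_n,\pi_n)\le n\sqrt{\eta/2}$ when $\mu_0=\pi_0$. Together with \eqref{eq:poly}, this places the worst-case lifetime of tracking between two powers of $1/\eta$.

\begin{theorem}[Sharpness of the order]\label{thm:order}
Suppose that $q>q_*\ge1$. There is $L=L(C,\alpha,\Delta,q)$ with the following property. For every $\eta>0$, there is an alternating $(C,\alpha,\eta)$-admissible sequence on $\R^2$, with $C^\infty$ potentials and $L$-Lipschitz gradients, such that for every initial law
\[
\liminf_{n\to\infty}\frac1n\log\Ren_q(\mu_n\|\pi_n)>0.
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:channel}. They extend to every $d\ge2$ by taking products with a fixed Gaussian.

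The constant $L$ in these examples does not depend on $\eta$, but we are free to choose it large. If it is prescribed, it limits the required dwell time as follows.

\begin{theorem}[Prescribed condition number]\label{thm:kappa}
Let $\kappa=LC\ge1$ and $\Delta_*=\frac C2\log\min\{\alpha',\kappa\}$. Consider $(C,\alpha,\eta)$-admissible sequences with $L$-Lipschitz gradients.
\begin{enumerate}
\item If $\Delta\ge\Delta_*+3C$ and $\mu_0=\pi_0$, then $\sup_n\TV(\mu_n,\pi_n)\le\sqrt{2\eta}$.
\item There is a universal constant $c_0$ such that, if $0<\Delta\le\Delta_*-c_0C$, then for every $\eta>0$ some periodic sequence of this kind on $\R^2$ has $\TV(\mu_n,\pi_n)\to1$ for every initial law.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
If $\alpha'\le\kappa$, then $\alpha'\theta\le1/2$, and \eqref{eq:klrec} gives $\KL(\mu_n\|\pi_n)\le2\eta$. Pinsker's inequality concludes.

Otherwise $\kappa\theta\le e^{-6}$. We use the standard regularization bound
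\[
\KL(\mu P_{1/L}\|\pi)\le L\,W_2^2(\mu,\pi)
\]
(see \cite{BGL01}). It follows from Girsanov's theorem, since closing an initial gap $x-y$ linearly in time $1/L$ takes an extra drift of size at most $2L|x-y|$. Put $w_n=W_2(\mu_n,\pi_n)$. Since $1/L\le C\le\Delta$, \eqref{eq:decay} gives
\[
\KL(\mu_{n+1}\|\pi_n)\le e^2\theta Lw_n^2\le\frac{w_n^2}{8C}.
\]
By \eqref{eq:T2}, $w_{n+1}\le w_n/2+\sqrt{2C\eta}$. Hence $w_n^2\le8C\eta$ and $\KL(\mu_{n+1}\|\pi_n)\le\eta$. Now apply Pinsker's inequality to this bound and to $\KL(\pi_n\|\pi_{n+1})\le\eta$.
\end{proof}

Part (ii) is proved in Section~\ref{sec:kappa}. For KL-small switches, the critical dwell time is therefore $\frac C2\log\kappa+O(C)$.

\subsection{Example: A rigidly rotating target}

Consider now $dX_t=-\nabla V_t(X_t)\,dt+\sqrt2\,dB_t$, where every $\pi_t\propto e^{-V_t}$ satisfies $\mathrm{LSI}(C)$ and
\begin{equation}\label{eq:speed}
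\log\E_{\pi_t}\exp\bigl(\beta|\partial_tV_t|\bigr)\le\eta\qquad\text{for all }t.
\end{equation}
If $\beta>C/2$, then \cite[Theorem~3.1]{XZZ} applies with $q$ close to $1$, subject to its regularity hypotheses. It gives a uniform R\'enyi error $O(\eta)$ from $X_0\sim\pi_0$. The constant $C/2$ cannot be lowered, even for total variation. Let $O_\phi$ denote the rotation of $\R^2$ by the angle $\phi$.

\begin{theorem}\label{thm:rotate}
Let $0<\beta<C/2$. There are $L,\omega,T,m_0$, depending only on $\beta$ and $C$, with the following property. For every $\eta>0$, there is $V\in C^\infty(\R^2)$ with $L$-Lipschitz gradient such that the targets with potentials $V_t=V\circ O_{\omega t}$ satisfy $\mathrm{LSI}(C)$ and \eqref{eq:speed}, and yet
\[
\TV(\operatorname{Law}(X_t),\pi_t)\to1\qquad\text{for every initial law}.
\]
Moreover, if $h=T/m$ with $m\ge m_0$, then $\Ren_{\beta/h}(\pi_{nh}\|\pi_{(n+1)h})\le\eta$ for all $n$. The total variation error of LMC with one step per target $\pi_{nh}$ also tends to $1$.
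\end{theorem}

The proof is in Section~\ref{sec:rotate}. The last assertion shows that an order proportional to $C/h$, as in \cite[Theorem~3.3]{XZZ}, is needed for LMC even when $L$ stays fixed as $h\to0$.

\section{Targets that expel the process}

We first reduce the constructions to questions about deterministic, self-similar gradient flows. We then give three such flows.

\subsection{From self-similar potentials to targets}

Fix $\Lambda>1$. A \emph{profile} is a smooth function $U:\R^2\setminus\{0\}\to(0,\infty)$ with $U(\Lambda x)=\Lambda^2U(x)$. By compactness of the annulus $1\le|x|\le\Lambda$, a profile is comparable to $|x|^2$ and has bounded Hessian. Its gradient, extended by zero at the origin, is globally Lipschitz.

A \emph{$C_0$-deformation} of $U$ is a jointly smooth family of profiles $(U_\tau)_{0\le\tau\le1}$, all satisfying $\mathrm{PL}(C_0)$, such that $U_0$ is a multiple of $|x|^2$ and $U_1=U$. We concatenate families of profiles after reparametrizing them to be constant near their endpoints.

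\begin{lemma}\label{lem:glue}
Let $(U_\tau)$ be a $C_0$-deformation of $U$, and let $C>C_0$. There is $R_1>1$ such that, for every sufficiently large $R\in\{\Lambda^j:j\in\mathbb N\}$, some $V\in C^\infty(\R^2)$ has the following properties.
\begin{enumerate}
\item On each circle centered at the origin, $V$ equals one of the $U_\tau$. It equals $U_0$ for $|x|\le R$ and $U$ for $|x|\ge R_1R$.
\item The density $\pi=Z^{-1}e^{-V}$ satisfies $\mathrm{LSI}(C)$, and $\|\nabla^2V\|_\infty\le1+\sup_\tau\|\nabla^2U_\tau\|_\infty$.
\item For each fixed $\sigma>0$, there is $c>0$ with $Z^{-1}\int_{|x|>R}e^{-\sigma V}\le e^{-cR^2}$ for all large $R$.
\item Let $S$ be orthogonal, let $\alpha>1$, and suppose that $U_\tau\circ S\le bU_\tau$ for all $\tau$, where $b<\alpha'$. Then $\tilde\pi\propto e^{-V\circ S}$ satisfies
\[
\Ren_\alpha(\pi\|\tilde\pi)\le\frac1{(\alpha-1)Z}\int_{|x|>R}e^{-\sigma V},\qquad\sigma=\alpha-(\alpha-1)b>0.
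\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth $\tau_0:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
\tau(r)=\tau_0(\log r/\log R_1),\qquad f(x)=U_{\tau(|x|)}(x).
\]
Self-similarity gives $|\partial_\tau U_\tau|+|\partial_\tau^2U_\tau|=O(|x|^2)$ and $|\partial_\tau\nabla U_\tau|=O(|x|)$. Hence, with $\tau=\tau(|x|)$,
\[
\nabla f=\nabla U_\tau+O(|x|/\log R_1),\qquad\nabla^2f=\nabla^2U_\tau+O(1/\log R_1).
\]
Also $|\nabla U_\tau|\ge\sqrt{2U_\tau/C_0}\ge c|x|$. We can therefore fix $R_1$ so that $C_{\rm PL}(f)<C$ and $f$ obeys the Hessian bound in (ii).

Set $V(x)=R^2f(x/R)=U_{\tau(|x|/R)}(x)$, which gives (i). The LSI constant of $\pi$ is $R^2$ times that of $e^{-R^2f}$. By Theorem~\ref{thm:CS}, it tends to $C_{\rm PL}(f)<C$, which proves (ii). Part (iii) holds because $V$ is comparable to $|x|^2$, uniformly in $R$. Finally, $V$ and $V\circ S$ have the same normalizing constant and agree on $B(0,R)$. Thus
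\[
e^{(\alpha-1)\Ren_\alpha(\pi\|\tilde\pi)}=Z^{-1}\int e^{-\alpha V+(\alpha-1)V\circ S}\le1+Z^{-1}\int_{|x|>R}e^{-\sigma V}.\qedhere
\]
\end{proof}

From now on, $S(x_1,x_2)=(x_2,x_1)$. Given $T>0$, we move the potential $V$ in one of two ways.
\begin{itemize}
\item \emph{Alternation.} We use $V\circ S^n$ on $[nT,(n+1)T)$, and put $Y_n=S^nX_{nT}$. The \emph{return map} $\Psi$ is the time-$T$ gradient flow of $U$, followed by $S$.
\item \emph{Rotation.} We use $V\circ O_{\omega t}$ with $\omega T\in2\pi\mathbb N$, and put $Y_n=X_{nT}$. The return map $\Psi$ is the time-$T$ flow of $\dot x=-\nabla(U\circ O_{\omega t})(x)$.
\end{itemize}
In both cases $(Y_n)$ is a time-homogeneous Markov chain, and $\Psi(\Lambda x)=\Lambda\Psi(x)$. A \emph{trap} is a nonempty Borel set $K=\Lambda K\subset\R^2\setminus\{0\}$ such that, for some $\delta>0$,
\begin{equation}\label{eq:trap}
B(\Psi(x),\delta|x|)\subset K\cap\{y:|y|\ge(1+\delta)|x|\}\qquad\text{for all }x\in K.
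\end{equation}

\begin{lemma}\label{lem:escape}
Suppose that $\Psi$ has a trap, and let $V$ be given by Lemma~\ref{lem:glue}. There is $c<\infty$ such that, for all large $R$, all $r\ge R$ and every initial law,
\begin{equation}\label{eq:green}
\sum_{n\ge0}\Prob(|X_{nT}|\le r)\le e^{cr^2}.
\end{equation}
Consequently $|X_{nT}|\to\infty$ almost surely, and the total variation distance between $\operatorname{Law}(X_t)$ and the current target tends to $1$. The same holds for LMC with $h=T/m$ and $m\ge m_0$. In that case $m_0$ is independent of $R$, and $c$ may depend on $m$.
\end{lemma}

The margin in \eqref{eq:trap} grows geometrically along an orbit, while the noise does not. The details are in Appendix~\ref{app:escape}.

\subsection{A spiral channel}\label{sec:channel}

We cut a narrow channel into a steep elliptical bowl. Along the channel, the potential is $s^2/2$ in an arclength coordinate $s$. The descent there is thus as slow as $\mathrm{PL}(1)$ allows. The channel connects the short axis of the ellipse to the long axis, and $S$ exchanges the two axes.

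Fix once and for all $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$, $\chi'(0)=1$ and $\chi''(0)=-1$. Let $e_1,e_2$ be the standard basis.

\begin{lemma}\label{lem:channel}
Let $a,\rho>1$ with $\rho\ne a$, and let $C_0>1$ and $b>a^2$. Let $J_0\subset(0,\infty)$ be a compact interval containing $1$ and $\rho/a$. With $\Lambda=\rho$, there are a profile $U$, a $C_0$-deformation of $U$ satisfying $U_\tau\circ S\le bU_\tau$, a number $s_0>0$, and a smooth unit-speed curve $\gamma$ on $J=s_0J_0$ such that
\[
\gamma(s_0)=e_1,\qquad\gamma(\rho s_0/a)=\rho e_2,
\]
and, for all $s\in J$,
\begin{equation}\label{eq:channel}
U(\gamma(s))=\frac{s^2}2,\qquad\nabla U(\gamma(s))=s\gamma'(s),\qquad\nabla^2U(\gamma(s))\succ0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the curve.} For $M\ge2$, put
\[
W(x)=\frac{M^2}2(a^2x_1^2+x_2^2),\qquad E(\phi)=(a^{-1}\cos\phi,\sin\phi).
\]
Then $|\nabla W|^2\ge2M^2W$ and $W(rE(\phi))=M^2r^2/2$. Since $|E|,|E'|\le1$, the equation $|E+\sigma E'|=M$ has one positive and one negative root $\sigma$. Both are smooth in $(\phi,M)$, periodic in $\phi$, and at least $M-1$ in absolute value. Let $\sigma(\phi)$ be the root with the sign of $\log(\rho/a)$.

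We choose $j\in\mathbb N$ and $M$ so that
\begin{equation}\label{eq:wind}
\int_0^{2\pi j+\pi/2}\frac{d\phi}{|\sigma(\phi)|}=|\log(\rho/a)|.
\end{equation}
To do so, take $j$ large enough that the left side exceeds the right side at $M=2$. The left side is continuous in $M$ and tends to $0$ as $M\to\infty$, so a suitable $M$ exists.

Define a smooth unit vector field, invariant under dilations, by
\[
v(rE(\phi))=\frac{E(\phi)+\sigma(\phi)E'(\phi)}M.
\]
It satisfies $v\cdot\nabla W=\sqrt{2W}$. Let $s_0=Ma$, solve $s\phi'(s)=\sigma(\phi(s))$ with $\phi(s_0)=0$, and put $\gamma(s)=sE(\phi(s))/M$ for $s>0$. Then $\gamma'=v(\gamma)$, $W(\gamma(s))=s^2/2$ and $\gamma(s_0)=e_1$. Equation \eqref{eq:wind} gives $\gamma(\rho s_0/a)=\rho e_2$.

\emph{Step 2: a transverse coordinate.} The nonvanishing field $|x|v(x)$ descends to the torus $(\R^2\setminus\{0\})/(x\sim\rho x)$, and $\gamma$ projects onto one of its orbits. If this orbit is closed, let $\Gamma$ be the whole orbit. Otherwise the projection of $\gamma$ is injective, and we let $\Gamma$ be the image of an open interval that contains $J$ and is relatively compact in $(0,\infty)$. In both cases $\Gamma$ is an embedded curve with trivial normal bundle. We identify sets and functions on the torus with their lifts to the plane.

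The field
\[
\xi=\frac{\nabla W-\sqrt{2W}\,v}{W}
\]
is orthogonal to $v$ and homogeneous of degree $-1$. It does not vanish, because $|\nabla W|^2>2W$. Take the normal coordinate on a tubular neighborhood $\mathcal O$ of $\Gamma$. Along $\Gamma$, its gradient is a nonzero multiple of $\xi$. Multiplying the coordinate by a nonvanishing function, we obtain a smooth $\zeta$ on $\mathcal O$ with
\[
\{\zeta=0\}=\Gamma,\qquad\nabla\zeta=\xi\ \text{ on }\Gamma.
\]
Let $\psi\in C_c^\infty(\mathcal O)$ equal $1$ near the image of $\gamma(J)$. For small $\epsilon>0$, define the profiles
\[
W_\tau=W\bigl(1-\tau\epsilon\,\psi\,\chi(\zeta/\epsilon)\bigr),\qquad U=W_1.
\]

\emph{Step 3: the PL inequality.} Clearly $W_\tau/W=1+O(\epsilon)$. The continuous function $|x|\,v\cdot\nabla\zeta$ vanishes where $\zeta=0$. By compactness in the torus, it tends to $0$ uniformly on $\operatorname{supp}\psi\cap\{|\zeta|\le\epsilon\}$ as $\epsilon\to0$. Hence
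\[
|\nabla W_\tau|\ge v\cdot\nabla W_\tau=(1+o(1))\sqrt{2W_\tau},
\]
uniformly in $x$ and $\tau$. For small $\epsilon$, every $W_\tau$ thus satisfies $\mathrm{PL}(C_0)$. Since $W\circ S\le a^2W$, it also satisfies $W_\tau\circ S\le bW_\tau$. We precede this family by the quadratics $\frac{M^2}2(\tilde a^2x_1^2+x_2^2)$ with $1\le\tilde a\le a$. These have the same two properties, so we obtain the required deformation.

\emph{Step 4: the channel.} On $\gamma(J)$ we have $U=W$ and $\nabla U=\nabla W-W\xi=\sqrt{2W}\,v$. These are the first two identities in \eqref{eq:channel}. Differentiating the second one and using $|\gamma'|=1$ gives $v^\top\nabla^2U\,v=1$. Also, on $\gamma(J)$,
\[
\nabla^2U=\nabla^2\bigl(W(1-\zeta)\bigr)+\epsilon^{-1}W\xi\xi^\top.
\]
In the orthonormal frame $(v,\xi/|\xi|)$, the first diagonal entry is $1$ and the off-diagonal entry is bounded independently of $\epsilon$. The second diagonal entry tends to $+\infty$ uniformly as $\epsilon\to0$. So the Hessian is positive definite for small $\epsilon$.
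\end{proof}

We record the stability that the channel provides. Let $s:[0,\Delta]\to J$ be a smooth path from $s_0$ to $\rho s_0/a$. By \eqref{eq:channel}, $\gamma(s(t))$ solves
\begin{equation}\label{eq:control}
\dot x=-\nabla U(x)+u(t),\qquad u(t)=\bigl(\dot s(t)+s(t)\bigr)\gamma'(s(t)).
\end{equation}
For all small $\delta_1>0$, the function $U$ is convex on each ball $B(\gamma(s),2\delta_1)$ with $s\in J$. A solution of \eqref{eq:control} that starts within $\delta_1$ of $e_1$ therefore stays within $\delta_1$ of $\gamma(s(t))$. In particular,
\begin{equation}\label{eq:stable}
x(0)\in B(e_1,\delta_1)\quad\Longrightarrow\quad Sx(\Delta)\in B(\rho e_1,\delta_1).
\end{equation}
Put $K_j=\rho^jB(e_1,\delta_1)$. The last ball in \eqref{eq:stable} lies inside $K_1$ with margin $(\rho-1)\delta_1$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Increasing $\alpha$ slightly if necessary, we may assume that $\alpha>1$. Since $\alpha'e^{-2\Delta/C}>1$, we may rescale so that $C>1$ and $\alpha'e^{-2\Delta}>1$. Choose
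\[
1<C_0<C,\qquad e^{2\Delta}<a^2<b<\alpha',\qquad\rho=ae^{-\Delta}>1,
\]
and apply Lemma~\ref{lem:channel} with $J_0=[e^{-\Delta},1]$. The path $s(t)=s_0e^{-t}$ has $u=0$. Hence \eqref{eq:stable} describes the return map of the alternation with $T=\Delta$. If $\rho(1-\delta_1)>1+\delta_1$, then $K=\bigcup_{j\in\mathbb Z}K_j$ satisfies \eqref{eq:trap} for small $\delta$.

Let $V$ be given by Lemma~\ref{lem:glue}, and put $V_n=V\circ S^n$. Since $S$ is an involution, $\Ren_\alpha(\pi_0\|\pi_1)=\Ren_\alpha(\pi_1\|\pi_0)$. By parts (iii) and (iv) of that lemma, we can choose $R$ with $R^2=O(\log(1/\eta))$ so that this divergence and $\pi_0(|x|>R)$ are both at most $\eta$. The sequence is then admissible, and Lemma~\ref{lem:escape} gives the two limits. Finally,
\[
\TV(\mu_n,\pi_n)\ge1-\eta-\mu_n(B(0,R)),
\]
so \eqref{eq:green} with $r=R$ gives \eqref{eq:poly}. The argument applies equally to LMC.
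\end{proof}

When $q_*\ge1$, we use the same channel, but the process follows it only on a rare event. We show that this event is likely enough to dominate the R\'enyi divergence.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Rescale so that $C>1$ and $\theta_0=e^{-2\Delta}$ satisfies $q>\alpha(1-\theta_0)$. Since $\theta_0<\theta$, we also have $\alpha'\theta_0<1$. Define
\[
\lambda(a,\rho)=\frac{(\rho/a-\sqrt{\theta_0})^2}{(1-\theta_0)(\rho^2-1)}.
\]
At $a^2=\alpha'$ and $\rho^2=1/(\alpha'\theta_0)>1$, direct substitution gives
\[
\lambda=\frac{1-\alpha'\theta_0}{\alpha'(1-\theta_0)}=1-\frac1{\alpha(1-\theta_0)}<\frac1{q'}.
\]
By continuity, we can fix $a,\rho>1$ with $\rho\ne a$, $a^2<\alpha'$ and $\lambda=\lambda(a,\rho)<1/q'$. Consider the positive path
\[
\frac{s(t)}{s_0}=\frac{\sinh(\Delta-t)+(\rho/a)\sinh t}{\sinh\Delta},\qquad0\le t\le\Delta.
\]
Apply Lemma~\ref{lem:channel} with $J_0$ equal to the range of the right side, $1<C_0<C$ and $a^2<b<\alpha'$. As before, Lemma~\ref{lem:glue} with a large fixed $R$ gives an admissible alternating sequence.

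For this path, $\dot s+s$ is a multiple of $e^t$. The drift $u$ in \eqref{eq:control} therefore has cost
\begin{equation}\label{eq:cost}
\frac14\int_0^\Delta|u|^2dt=\frac{s_0^2(\rho/a-\sqrt{\theta_0})^2}{2(1-\theta_0)}=\lambda(\rho^2-1)U(e_1).
\end{equation}
Choose $\lambda_1\in(q'\lambda,1)$, and take $\delta_1$ so small that $U\ge\lambda_1U(e_1)$ on $K_0$.

Suppose that $Y_n\in K_j$, and add the drift $\rho^ju$ to $S^nX$ during the next stage. For large $j$, the noiseless trajectory lies in the region where $V=U$. By \eqref{eq:stable} and self-similarity, it ends, after applying $S$, in $K_{j+1}$ with margin $(\rho-1)\delta_1\rho^j$. By Gr\"onwall's inequality, the noise moves the endpoint by at most $\sqrt2e^{L\Delta}$ times the supremum of the Brownian increment over the stage. Thus $Y_{n+1}\in K_{j+1}$ except with probability at most $8e^{-c\rho^{2j}}$.

Fix $j_0$ so large that this applies to all $j\ge j_0$ and the failure probabilities sum to at most $1/2$. The original chain has $\Prob(Y_1\in K_{j_0})>0$. Let $k=j_0+n-1$ and $\ell_n=\rho^{2k}U(e_1)$. By \eqref{eq:cost}, the drifts leading from $K_{j_0}$ to $K_k$ have total cost at most $\lambda\ell_n$. Hence \eqref{eq:CM} gives
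\[
\log\Prob(Y_n\in K_k)\ge-(\lambda+o(1))\ell_n.
\]
On the other hand, $\log\pi_0(K_k)\le-(\lambda_1+o(1))\ell_n$. Lemma~\ref{lem:renyi}(iii) now yields
\[
\Ren_q(\mu_n\|\pi_n)=\Ren_q(\operatorname{Law}(Y_n)\|\pi_0)\ge(\lambda_1-q'\lambda+o(1))\,\ell_n,
\]
and $\ell_n$ is a constant multiple of $\rho^{2n}$.
\end{proof}

\subsection{Controlling the condition number}\label{sec:kappa}

To control $L$, we start from the quadratic $\frac12(x_1^2+a^2x_2^2)$, whose long axis already serves as a slow channel. We add horizontal shelves. A particle falling along the short axis lands on a shelf, and slides sideways by a distance of order $a|x|$ before it falls further.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}(ii)]
\emph{Step 1: a profile independent of $a$.} Take $\Lambda=2$, and let $D=\{z\ne0:|z_1|\le|z_2|\}$. Put
\[
G(z)=\tfrac12z_1^2+\tfrac12z_2^2\,g(z_1/|z_2|),\qquad g(y)=1-4\epsilon_0\chi(y/\epsilon_0).
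\]
Fix $\epsilon_0<1$ so small that $g$ and $g-yg'/2$ take values in $[1/2,3/2]$. Then $G$ is a profile equal to $|z|^2/2$ outside $D$, and $\partial_2G=z_2(g-yg'/2)\ne0$ in $D$.

At $(0,1)$ we have $\partial_1G=-2$ and $\sqrt{2G}=1$. So there is $\ell\in(0,1/4)$ with
\[
\partial_1G\le-\tfrac32\sqrt{2G}\qquad\text{on }Q=[-2\ell,2\ell]\times[1-\ell,1+\ell].
\]
Let $\psi\in C_c^\infty(-2\ell,2\ell)$ equal $1$ on $[-\ell,\ell]$. For $\epsilon<\ell$, define on $Q$
\[
H(z)=G(z)-\epsilon\,\psi(z_1)\,\partial_2G(z_1,1)\,\chi\bigl((z_2-1)/\epsilon\bigr).
\]
Extend $H$ by self-similarity to the disjoint rectangles $2^jQ\subset D$, and set $H=G$ elsewhere. Then
\begin{equation}\label{eq:shelf}
\partial_2H=0\quad\text{on }[-\ell,\ell]\times\{1\}.
\end{equation}

Let $H_\tau$ interpolate linearly from $|z|^2/2$ to $G$, and then from $G$ to $H$. On $Q$, the second interpolation changes $G$ and $\partial_1G$ by $O(\epsilon)$. We can thus fix $\epsilon$ so that, for all $\tau$,
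\begin{gather}
z_1^2+\tfrac14z_2^2\le2H_\tau\le z_1^2+2z_2^2,\label{eq:Hsize}\\
z\in D,\ \ \partial_2H_\tau(z)=0\quad\Longrightarrow\quad\partial_1H_\tau(z)<-\sqrt{2H_\tau(z)}\le-|z_1|.\label{eq:Hcrit}
\end{gather}
Outside $D$ we have $H_\tau=|z|^2/2$. In $D$, \eqref{eq:Hcrit} and compactness show that $|\partial_2H_\tau|\ge c|z|$ wherever $\partial_1H_\tau\ge-\sqrt{2H_\tau}$. Hence there are universal constants $a_0\ge2$ and $c_1$ such that, everywhere,
\begin{equation}\label{eq:Hineq}
(\partial_1H_\tau)^2+a_0^2(\partial_2H_\tau)^2\ge2H_\tau,\qquad\partial_1H-z_1\le c_1\frac{(\partial_2H)^2}{\sqrt{2H}}.
\end{equation}

For $a\ge a_0$, put $U(x)=H(x_1,ax_2)$. Deform $a^2|x|^2/2$ linearly to $(x_1^2+a^2x_2^2)/2$, and then follow $H_\tau(x_1,ax_2)$. By \eqref{eq:Hineq}, this is a $1$-deformation of $U$. For a universal $c_2$, it satisfies
\begin{equation}\label{eq:Ubounds}
\|\nabla^2U_\tau\|_\infty\le c_2a^2,\qquad|x|^2\le2U_\tau\le2a^2|x|^2.
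\end{equation}

\emph{Step 2: a trap.} We claim that $K=\{x\ne0:|x_1|\le x_2\}$ is a trap for the alternation, provided that $a$ exceeds a universal constant and
\begin{equation}\label{eq:Trange}
2\le T\le\log(\ell a/21).
\end{equation}
In the coordinates $z=(x_1,ax_2)$, the gradient flow is $\dot z_1=-\partial_1H$, $\dot z_2=-a^2\partial_2H$. By self-similarity, we may assume that $1<z_2(0)\le2$. Then $|z_1(0)|\le2/a$ and $|x(0)|\le3/a$. The function $w=\sqrt{2H(z)}$ satisfies
\[
w(0)\le3,\qquad-\dot w\ge w,\qquad-\dot w\ge a^2(\partial_2H)^2/w.
\]
The second inequality in \eqref{eq:Hineq} gives $\dot z_1+z_1\ge c_1\dot w/a^2$. Integrating,
\begin{equation}\label{eq:z1}
z_1(t)\ge e^{-(t-s)}z_1(s)-3c_1/a^2\qquad\text{for }s\le t.
\end{equation}

For large $a$, we have $z_1(0)<\ell$, and \eqref{eq:z1} gives $z_1(t)>-\ell$ for all $t$. By \eqref{eq:shelf} and uniqueness of solutions, the trajectory cannot meet the line $z_2=1$ before $z_1$ reaches $\ell$. As long as $z_2>1$, \eqref{eq:Hsize} gives $1/2\le w(t)\le3e^{-t}$. So $z_1(s)=\ell$ at some time $s\le\log6<2$. Now \eqref{eq:z1}, \eqref{eq:Trange} and \eqref{eq:Hsize} give, for $a\ge3c_1$,
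\[
x_1(T)\ge\ell e^{-T}-3c_1/a^2\ge20/a,\qquad|x_2(T)|\le2w(T)/a\le6/a.
\]
Since $|x(0)|\le3/a$, this proves \eqref{eq:trap} with $\delta=1$.

\emph{Step 3: the parameters.} Let $\bar\kappa=\min\{\alpha',\kappa\}$. The hypothesis forces $\bar\kappa\ge e^{2c_0}$. Rescale so that $C=1+1/\bar\kappa$, which gives $L\ge\bar\kappa/2$. Take $a^2=c_3\bar\kappa$ with a small universal $c_3$. If $c_0$ is large enough, then $a$ is as large as Step 2 requires, and
\[
c_2a^2+1\le L,\qquad2a^2<\bar\kappa,\qquad\Delta+2\le\log(\ell a/21).
\]

Let $T$ be the least multiple of $\Delta$ that is at least $2$. It satisfies \eqref{eq:Trange}. Alternate the potential from Lemma~\ref{lem:glue}, keeping each target for $T/\Delta$ stages. By \eqref{eq:Ubounds}, the gradients are $L$-Lipschitz and $U_\tau\circ S\le2a^2U_\tau$. Lemma~\ref{lem:glue}(iv) thus applies at the order $\bar\kappa'\ge\alpha$, and the sequence is admissible for large $R$. Lemma~\ref{lem:escape} completes the proof.
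\end{proof}

\subsection{The rotating potential}\label{sec:rotate}

\begin{proof}[Proof of Theorem~\ref{thm:rotate}]
Let $\beta_0=\beta/C<1/2$, and fix $\delta_0\in(0,1)$ with $2\beta_0(1+\delta_0)<1$. For large $k$, put $b=1+1/k$ and $F(y)=(b/k)\sin y$. In polar coordinates, define
\[
U_\tau(r,\phi)=\tfrac12r^2\exp\bigl(2\tau F(\phi-k\log r)\bigr),\qquad U=U_1.
\]
These are profiles with $\Lambda=e^{2\pi/k}$. With $p=\tau b\cos(\phi-k\log r)$,
\[
\frac{|\nabla U_\tau|^2}{2U_\tau}=e^{2\tau F}\Bigl((1-p)^2+\frac{p^2}{k^2}\Bigr)\ge\frac{e^{-2b/k}}{1+k^2}=:\frac1{C_0}.
\]
So $(U_\tau)$ is a $C_0$-deformation. Rescale the problem so that $C=C_0+1=(1+o(1))k^2$ and $\beta=\beta_0C$. Put $\omega=(1+\delta_0)/k$ and $\nu=2b\omega/k$. Fix $k\ge2$ large enough that $\beta\nu<1$.

Let $V$ be given by Lemma~\ref{lem:glue}. Since $|\partial_\phi\log U_\tau|\le2b/k$, we have $|\partial_tV_t|\le\nu V_t$. Also $\partial_tV_t=0$ on $B(0,R)$. Hence
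\[
\E_{\pi_t}e^{\beta|\partial_tV_t|}\le1+Z^{-1}\int_{|x|>R}e^{-(1-\beta\nu)V},
\]
and \eqref{eq:speed} holds for large $R$. Likewise $U_\tau\circ O_{\omega h}\le e^{\nu h}U_\tau$. For $\alpha=\beta/h$, the exponent $\alpha-(\alpha-1)e^{\nu h}$ tends to $1-\beta\nu>0$ as $h\to0$. Parts (iii) and (iv) of Lemma~\ref{lem:glue} then give $\Ren_{\beta/h}(\pi_{nh}\|\pi_{(n+1)h})\le\eta$ for large $R$, uniformly in small $h$.

It remains to find a trap. Along the flow of $-\nabla(U\circ O_{\omega t})$, put $s=\log r$ and $y=\phi+\omega t-ks$. Then
\[
\dot s=e^{2F(y)}(b\cos y-1),\qquad\dot y=\omega+e^{2F(y)}\bigl(k-(k+k^{-1})b\cos y\bigr).
\]
The second equation is autonomous. Its right side is positive at $y=-\pi/2$ and equals $\omega-1-k^{-1}-k^{-2}<0$ at $y=0$. The flow therefore maps $[-\pi/2,0]$ into its interior. On this interval $F\le0$, so
\[
(k+k^{-1})\dot s=\omega-\dot y-e^{2F(y)}/k\ge\delta_0/k-\dot y.
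\]
Since $y$ stays in a bounded interval, we can choose $T\in(2\pi/\omega)\mathbb N$ so that $r(T)\ge2r(0)$ on all these trajectories. Let
\[
K=\{x\ne0:\phi-k\log r\in[-\pi/2,0]+2\pi\mathbb Z\}.
\]
The return map sends $K$ into its interior and at least doubles the norm. As $K$ is compact modulo dilation by $\Lambda$, it is a trap. Lemma~\ref{lem:escape} now applies to the diffusion and to LMC.
\end{proof}

\section{Conclusion}

Under a log-Sobolev inequality, the R\'enyi order used to compare consecutive targets determines whether long-run tracking can be guaranteed. Switches that are small in order $\alpha$ give tracking in all orders $1\le q<\alpha(1-e^{-2\Delta/C})$, and in general in no order above this value. When the value is below one, the process can escape to infinity. Two finer points remain open. At $q=q_*$, our recursion bounds the R\'enyi error only linearly in time. For a prescribed condition number, we have located the critical dwell time only within a window of width $O(C)$.

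\begin{thebibliography}{99}

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BGL01} S.~G. Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80:669--696, 2001.

\bibitem{CKSV} O.~Chehab, A.~Korba, A.~J. Stromme and A.~Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. In \emph{ICLR}, 2025.

\bibitem{CELSZ} S.~Chewi, M.~A. Erdogdu, M.~Li, R.~Shen and M.~S. Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. In \emph{COLT}, 2022.

\bibitem{CS} S.~Chewi and A.~J. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak--\L ojasiewicz constant. arXiv:2411.11415, 2024.

\bibitem{HZ} A.~Habring and M.~Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. In \emph{ICML}, 2026. arXiv:2601.22349.

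\bibitem{HM} J.~P. Hespanha and A.~S. Morse. Stability of switched systems with average dwell-time. In \emph{IEEE Conference on Decision and Control}, 1999.

\bibitem{KV} Y.~Kook and S.~S. Vempala. Zeroth-order logconcave sampling. arXiv:2507.18021, 2025.

\bibitem{Lib} D.~Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{Mir} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem{Rei} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Physics Reports}, 361:57--265, 2002.

\bibitem{vEH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60:3797--3820, 2014.

\bibitem{VW} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In \emph{NeurIPS}, 2019.

\bibitem{XZZ} Y.~Xin, J.~Zhan and Z.~Zhang. R\'enyi tracking bounds for Langevin dynamics with moving targets. arXiv:2609.17577, 2026.

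\end{thebibliography}

\appendix

\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:lmc}}\label{app:lmc}

Consider one interpolated LMC step $x_t=x_0-t\nabla V(x_0)+\sqrt2B_t$ for a fixed target. Let $k(t)$ and $I(t)$ be the KL divergence and the Fisher information of $\operatorname{Law}(x_t)$ relative to that target. The one-step analysis of \cite{VW} provides
\begin{gather*}
k'(t)\le-I(t)+\sqrt{I(t)}\,\bigl(\E|\nabla V(x_t)-\nabla V(x_0)|^2\bigr)^{1/2},\\
\E|\nabla V(x_0)|^2\le4CL^2k(0)+2dL.
\end{gather*}
Young's inequality with parameter $\delta$ and the LSI give
\[
k'(t)\le-\frac{2(1-\delta)}Ck(t)+\frac{L^2}{4\delta}\Bigl(t^2\bigl(4CL^2k(0)+2dL\bigr)+2dt\Bigr).
\]
The step-size condition implies $hL\le1/2$, $h/C\le1/2$ and $CL^4h^2\le\delta^2/C$. Integrating over $[0,h]$,
\[
k(h)\le\Bigl(e^{-2(1-\delta)h/C}+\frac{\delta h}{3C}\Bigr)k(0)+\frac{dL^2h^2}{3\delta}\le e^{-(2-3\delta)h/C}k(0)+\frac{dL^2h^2}{3\delta}.
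\]
The last step uses $e^{-2(1-\delta)h/C}\ge1/3$. Iterate over the $\Delta/h$ steps of a stage, and apply Lemma~\ref{lem:renyi}(ii) at the switch. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

Constants in this proof do not depend on $R$ or $r$. Let $V_t$ denote the potential in use at time $t$, and let $L$ be a common Lipschitz constant of $\nabla U$ and $\nabla V$. Both gradients vanish at the origin. We set $h=0$ for the diffusion.

\emph{Staying in the trap.} Up to time $T$, a noiseless trajectory from $x$ has norm between $e^{-LT}|x|$ and $e^{LT}|x|$. If $|x|\ge AR$, where $A=e^{LT}R_1$, the flows for $V$ and $U$ therefore agree. Gr\"onwall's inequality gives, when $Y_0=x$,
\[
|Y_1-\Psi(x)|\le c_1\Bigl(\sup_{t\le T}|B_t|+h|x|\Bigr).
\]
The last term is the error of the noiseless Euler scheme. For the rotation, this estimate also uses $|\partial_t\nabla V_t(x)|\le2\omega L|x|$.

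Choose $m_0$ so that $c_1h\le\delta/2$ and $hL\le1/2$. For $x\in K$ with $|x|\ge AR$, \eqref{eq:trap} and the reflection principle give
\[
\Prob_x\bigl(Y_1\in K,\ |Y_1|\ge(1+\delta)|x|\bigr)\ge1-8e^{-c_2|x|^2}.
\]
For large $R$, we have $\sum_{n\ge0}8\exp(-c_2(1+\delta)^{2n}R^2)\le1/2$. Thus, from any point of $K\cap\{|x|\ge Ar\}$, the chain avoids $B(0,r)$ forever with probability at least $1/2$.

\emph{Reaching the trap.} By \eqref{eq:trap}, $K$ contains a ball that avoids the origin. Dilating it by a suitable power of $\Lambda$, we find
\[
B(z,r)\subset K\cap\{|x|\ge Ar\},\qquad|z|\le c_3r.
\]
We claim that $\Prob_x(Y_1\in B(z,r))\ge e^{-c_4r^2}$ whenever $|x|\le r$.

For the diffusion, let $\ell(t)$, $0\le t\le T$, be the straight path from $x$ to $Sz$ in the case of alternation, and to $z$ in the case of rotation. The drift $u=\dot\ell+\nabla V_t(\ell)$ has size $O(r)$. By Gr\"onwall's inequality, $X^u$ stays within $\sqrt2e^{LT}\sup_{t\le T}|B_t|$ of $\ell$. For large $R$, this is at most $r$ with probability at least $1/2$, and \eqref{eq:CM} proves the claim. For LMC, the iterate before the last has norm $O(r)$ with probability at least $1/2$. The last step is Gaussian with covariance $2hI$, which proves the claim with $c_4$ depending on $h$.

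\emph{Counting visits.} Given that $|Y_n|\le r$, the time $n$ is the last visit to $B(0,r)$ with probability at least $\frac12e^{-c_4r^2}$. These events are disjoint for different $n$. Hence
\[
\tfrac12e^{-c_4r^2}\sum_{n\ge0}\Prob(|Y_n|\le r)\le1,
\]
which gives \eqref{eq:green}. By the Borel--Cantelli lemma, $|X_{nT}|\to\infty$ almost surely.

For $nT\le t\le(n+1)T$, comparison with the noiseless dynamics gives
\[
|X_t|\ge e^{-2LT}|X_{nT}|-c_5\sup_{nT\le s\le(n+1)T}|B_s-B_{nT}|.
\]
So $|X_t|\to\infty$ in probability. All targets are orthogonal images of $\pi$, and therefore give the same mass to $B(0,r)$. The lower limit of the total variation error is thus at least $\pi(B(0,r))$ for every $r$. Letting $r\to\infty$ completes the proof. \qed

\end{document}
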